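# Learning while Searching, Level by Level: A Short Proof of Adam's Reservation Price Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Adam's theorem on search with recall and learning. The theorem says that if alternatives are independent and reservation prices never rise above both their previous value and the latest offer, then it is optimal to sample the alternative with the highest one-step reservation price. I write expected gains as an integral over payoff levels. At each level, a telescoping product shows that no strategy beats the reservation price rule, whatever the boxes contain. The argument allows discounting, unequal delays, non-Bayesian learning and infinitely many boxes, and it gives a formula for the value of search. It applies to all strategies whose expected reward and expected cost are not both infinite. This proviso matters only for infinitely many undiscounted boxes, where an example shows that the theorem is false without it.

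JEL classification: D81, D83

Keywords: Optimal Search, Learning, Reservation Prices, Pandora's Rule

## 1 Introduction

A searcher must often decide where to look while still finding out what each place has to offer. Consider a family viewing houses in several districts. Every visit takes time and money, and it produces both a house that might be bought and news about its district. After each visit the family must decide whether to buy and, if not, which district to try next.

Adam [1, Theorem 1] solved this problem for independent alternatives under a monotonicity condition on learning, called A1 below. Each alternative receives a reservation price, computed as if only one more search were possible. The searcher samples where this price is highest, and stops when no price exceeds the best offer. Without learning, this is the rule of Weitzman [14].

Adam's proof uses two comparisons of modified strategies, and an existence theorem for optimal strategies. The proof given here rests on one observation. Fix a payoff level $z$, and attach to each box its discount factor if its offer is at most $z$, and zero otherwise. The product of these numbers over the opened boxes records both the time elapsed and whether the best offer has passed $z$. The gain from search at level $z$ is then bounded by a telescoping sum, and the reservation price rule attains the bound at all levels at once.

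The closest earlier argument is the capped-value proof of Weitzman's rule by Kleinberg, Waggoner and Weyl [10]; see also Armstrong [2] and Choi, Dai and Kim [6]. It treats undiscounted search without learning, and in that case my bound reduces to theirs. The recent regret proof of Choi [5] treats the same case by induction and an envelope argument.

Other routes go through more general index theory. Olszewski and Weber [11] deduce Weitzman's rule from the Gittins index theorem. Chawla et al. [4] and Vu et al. [12] construct capped values recursively for boxes with several stages. To reach Adam's theorem along such lines, one must first build a multi-stage index and prove it optimal, and then identify it with the one-step price. The proof below needs none of these steps. It also uses no interchange of strategies, no Bellman equation and no existence theorem.

Several ideas are borrowed. The plan of bounding all strategies by a quantity that the index rule attains is that of Weber [13] and of [10]. The value formula is of the type found for bandits by Whittle [15] and El Karoui and Karatzas [8]. The inequality at a fixed level is a relative of the conservation laws of Bertsimas and Niño-Mora [3], and of the almost sure optimality of greedy play in Cowan, Katehakis and Ross [7]. My contribution is to combine discounting and recall in a single product, so that the theorem follows directly from the definition of the reservation price.

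Section 2 sets out the model and Section 3 illustrates the method without learning. Section 4 states the theorem. Section 5 examines the proviso on infinite expectations, and Section 6 concludes. All proofs are in the appendix.

## 2 The Model

The model is that of [1]. There are finitely many alternatives, or colors, $i=1,\dots,I$, with $M^i\le\infty$ boxes of color $i$. Opening such a box costs $c^i\ge 0$, and its offer appears after a delay $t^i\ge0$. With discount rate $r\ge 0$, put $\beta^i=e^{-rt^i}$. As in [1], either $\beta^i<1$ or $c^i>0$, so that reservation prices are well defined.

A learning rule gives the distribution $F^i(\cdot\mid x^i_1,\dots,x^i_{k-1})$ of the $k$-th offer of color $i$, given the earlier offers of that color. These distributions have finite means and need not be Bayesian. All expectations are taken under the probability law that they define.

It is convenient to draw all offers in advance, independently across colors, and to picture each color as a stack that is opened from the top. For the box $b=(i,k)$, write $x_b=x^i_k$, $\beta_b=\beta^i$, $c_b=c^i$ and $F_b=F^i(\cdot\mid x^i_1,\dots,x^i_{k-1})$. A box is *available* if it is the first closed box of its stack.

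A strategy $S$ opens available boxes $b_1,b_2,\dots$ and stops after $\tau\le\infty$ openings. It may use past offers and independent randomization. Since the stacks are independent and the choice of $b_n$ uses only opened boxes, the offer $x_{b_n}$ has conditional distribution $F_{b_n}$ given the history up to and including that choice.

Let $x^o\in\mathbb R$ be the outside option. After $n$ openings the best offer, the discount factor and the discounted cost are

$$
y_n=\max\{x^o,x_{b_1},\dots,x_{b_n}\},\qquad D_n=\beta_{b_1}\cdots\beta_{b_n},\qquad C_n=\sum_{m\le n}D_{m-1}c_{b_m},
$$

with $D_0=1$. These sequences are held constant after $\tau$. The total cost is $C=\lim C_n$. The reward is $G=D_\tau y_\tau$ if $\tau<\infty$, and $G=0$ otherwise. The payoff of $S$ is

$$
V(S)=E[G]-E[C]. \tag{1}
$$

It is *defined* unless both terms are infinite. If each color has $M^i<\infty$ or $\beta^i<1$, then $C$ is bounded and every payoff is defined.

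## 3 Benchmark: Search Without Learning

A small example shows how a payoff splits into levels.

**Example 1** *There is no discounting and $x^o=0$. A safe box costs 1 and contains 10 with probability 1/2. A risky box costs 2 and contains 20 with probability 1/5. Otherwise the boxes contain 0. The reservation prices, which solve $E(x-R)^+=c$, are 8 and 10. Consider the two strategies that stop at the first positive offer. Starting with the risky box yields $2+\frac45\cdot4=5.2$. Starting with the safe box yields $4+\frac12\cdot 2=5$.*

*Now say that a strategy wins at level $z$ if it finds an offer above $z$, and the first such offer comes from a box whose reservation price is above $z$. The winning probabilities are as follows.*

| | $0\le z<8$ | $8\le z<10$ | Integral over $z$ |
|---|---|---|---|
| Risky box first | 0.6 | 0.2 | 5.2 |
| Safe box first | 0.6 | 0.1 | 5 |

The integrals reproduce the payoffs. To win at level $z$ as often as possible, the searcher should open the boxes priced above $z$ before any others. Opening boxes in order of decreasing price does this for every $z$. The next section shows that the same reasoning survives discounting and learning.

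## 4 Optimal Strategy with Learning

### 4.1 The Reservation Prices

A searcher who holds $y$, opens box $b$ and then stops has expected gain

$$
Q_b(y)=\beta_b\int\max\{x,y\}\,dF_b(x)-c_b-y. \tag{2}
$$

**Definition** The reservation price $R_b$ is the unique zero of $Q_b$ (see Lemma 3).

For $b=(i,k)$ I also write $R^i_k$. This price depends only on $x^i_1,\dots,x^i_{k-1}$, so it is known when the box becomes available.

### 4.2 Learning Rules

The restriction on learning is Adam's.

**Assumption A1** For every color $i$, every $k<M^i$ and all offers,

$$
R^i_{k+1}\le\max\{R^i_k,\;x^i_k\}.
$$

A reservation price may therefore rise, but not above the offer that caused the rise. Bayesian, non-parametric and ad hoc rules with this property are listed in [1, Section 4.2].

### 4.3 Results

Let $S^*$ denote the following rule, with ties broken arbitrarily.

> Stop if no available box has a reservation price above the best offer. Otherwise open an available box with the highest reservation price, and repeat.

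For a level $z$, define

$$
a_b(z)=\beta_b\,\mathbf 1\{x_b\le z\},\qquad B(z)=\{(i,k): R^i_1,\dots,R^i_k>z\}.
$$

Thus $B(z)$ contains the boxes of each stack that come before its price first drops to $z$ or below. Put

$$
V^*=x^o+E\int_{x^o}^\infty\Big(1-\prod_{b\in B(z)}a_b(z)\Big)\,dz. \tag{3}
$$

This number involves no strategy. It is finite, because $B(z)$ is empty for $z\ge\bar R=\max_iR^i_1$.

**Theorem 1** *Suppose that A1 holds. Every strategy $S$ with a defined payoff has $V(S)\le V^*$. The rule $S^*$, if its payoff is defined, has $V(S^*)=V^*$ and is therefore optimal. In particular, $S^*$ is optimal among all strategies when each color has $M^i<\infty$ or $\beta^i<1$.*

The problem that remains after any history is another instance of the model, so the theorem applies there too.

### 4.4 An Equivalent Game at Each Level

The proof has a simple interpretation. Following a standard device, read $1-\beta_b$ as the chance that opening $b$ interrupts the search. Call an opening a *hit* at level $z$ if it interrupts the search or yields an offer above $z$. Given the contents of the boxes, $a_b(z)$ is the probability that $b$ is not a hit.

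The searcher wins at level $z$ if the first hit occurs at a box priced above $z$. By A1, such a box must belong to $B(z)$. No strategy can therefore win unless $B(z)$ contains a hit, and the integrand of (3) is the probability that it does. The rule $S^*$ works through $B(z)$ first, so it attains this probability.

With one box per color and no discounting, (3) becomes $E\max\{x^o,\max_b\min\{x_b,R_b\}\}$, which is the formula of [10].

## 5 Limitations and Extensions

With infinitely many boxes, Adam assumes that the predictive distributions have finite variance. His objective can also be read as the single expectation $E[G-C]$, which may exist when (1) does not. On that reading, and for arbitrary ad hoc learning rules, finite variances do not make the theorem true.

**Example 2** *There is one color, with infinitely many boxes, cost 1 and no discounting. Regardless of earlier offers, the $k$-th offer is $k+1$ with probability $1/(k+1)$, and $-1$ otherwise. Each offer has finite variance. Every reservation price is 0, so A1 holds.*

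*Consider waiting for the first positive offer. Then $\Pr(\tau>n)=1/(n+1)$, so search ends almost surely, with $G-C=1$ and $E[G]=E[C]=\infty$. If $x^o=0$, this strategy nets 1 for sure, while $S^*$ stops at once and receives 0. If $x^o=-1$, this strategy is $S^*$ itself, and its payoff (1) is undefined.*

Neither proviso in Theorem 1 can therefore be dropped. Both become unnecessary when the variance assumption holds uniformly, by a classical estimate of the kind used in DeGroot [9, Chapter 13].

**Proposition 2** *Suppose that A1 holds, and that some $\xi\ge0$ with $E\xi^2<\infty$ satisfies $\Pr(x_b>z)\le\Pr(\xi>z)$ for all boxes $b$ and all $z\ge0$. Then $S^*$ has finite expected cost, and it maximizes $E[G-C]$ among all strategies.*

This covers every Bayesian learner satisfying A1 and Adam's variance assumption, since the offers of one color are then identically distributed. It also covers the two non-Bayesian families in [1, Section 4.2]. When a finite-variance prior is mixed with the empirical distribution, each offer has the prior as its unconditional law, by induction. Under the maximum entropy rule, offers are bounded.

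Independence across colors remains essential, as [1, Example 3] shows. Assumption A1 can be relaxed slightly. The proof uses it only to obtain (7) below, for which $R^i_{k+1}\le\max\{R^i_k,x^o,x^i_1,\dots,x^i_k\}$ is enough.

## 6 Conclusions

Under independence and A1, the reservation price rule is optimal because it is best at each payoff level separately. Discounting and recall enter through one product, and the restriction on learning enters through one implication. Infinitely many boxes require only a passage to the limit, which is valid whenever the payoffs are defined.

## 7 Appendix

**Lemma 3** *The function $Q_b$ has a unique zero $R_b$, and*

$$
Q_b(y)=\int_y^{R_b}\big(1-\beta_bF_b(z)\big)\,dz. \tag{4}
$$

**Proof of Lemma 3:** The function $Q_b(y)=\beta_b\int(x-y)^+dF_b(x)-(1-\beta_b)y-c_b$ is convex and tends to $+\infty$ as $y\to-\infty$. It is negative for all large $y$, because $\beta_b<1$ or $c_b>0$. Hence it has exactly one zero. For each $x$, the map $y\mapsto\beta_b\max\{x,y\}-y$ has slope $-(1-\beta_b\mathbf 1\{x\le y\})$. Integrating from $y$ to $R_b$, and then over $x$, gives (4). ∎

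**Proof of Theorem 1:** Fix a strategy. Abbreviate $a_{b_n}(z)$, $R_{b_n}$ and $Q_{b_n}$ to $a_n$, $R_n$ and $Q_n$. Let $U_n=D_ny_n-C_n$ be the result of cutting search off after $n$ openings. Each $U_n$ is bounded below, so its expectation exists.

*Step 1: Splitting the payoff into levels.* By (2), the $n$-th opening changes $U$ by $D_{n-1}Q_n(y_{n-1})$ in conditional expectation. By (4), this is at most

$$
D_{n-1}\int_{x^o}^\infty\mathbf 1\{y_{n-1}\le z<R_n\}\big(1-\beta_{b_n}F_{b_n}(z)\big)\,dz.
$$

Equality holds under $S^*$, which opens a box only if $R_n>y_{n-1}$. Now $\beta_{b_n}F_{b_n}(z)$ is the conditional expectation of $a_n$, and for $z\ge x^o$,

$$
D_{n-1}\mathbf 1\{y_{n-1}\le z\}=a_1\cdots a_{n-1}.
$$

Summing over $n$ and using Tonelli's theorem gives

$$
E[U_N]\le x^o+E\int_{x^o}^\infty\;\sum_{n\le\min\{\tau,N\}}\mathbf 1\{R_n>z\}\,a_1\cdots a_{n-1}(1-a_n)\;dz, \tag{5}
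$$

with equality under $S^*$.

*Step 2: One level.* Fix all offers and a level $z\ge x^o$. Let $L(z)$ be the sum in (5), taken over all $n\le\tau$. I claim that

$$
L(z)\le 1-\prod_{b\in B(z)}a_b(z), \tag{6}
$$

with equality under $S^*$ provided that $C<\infty$.

If $x^i_{k-1}\le z<R^i_k$, then A1 gives $R^i_{k-1}>z$. Repeating this up the stack shows that

$$
y_{n-1}\le z<R_n\quad\Longrightarrow\quad b_n\in B(z). \tag{7}
$$

So only boxes in $B(z)$ contribute to $L(z)$. In each of their terms, delete the indicator and the factors belonging to boxes outside $B(z)$. This can only increase the sum, since all factors lie in $[0,1]$. What remains telescopes to one minus the product of $a_b(z)$ over the opened boxes of $B(z)$. This proves (6).

Under $S^*$, let $m\le\infty$ be the first time at which $y_m>z$ or no available box is priced above $z$. Until then, $S^*$ keeps opening boxes priced above $z$. The first $m$ terms of $L(z)$ therefore add up to $1-a_1\cdots a_m$. Equality in (6) follows in each of the three possible cases.

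- If $y_m>z$, then $a_1\cdots a_m=0$.
- If no available box is priced above $z$, then all of $B(z)$ has been opened, so $a_1\cdots a_m\le\prod_{b\in B(z)}a_b(z)$.
- If $m=\infty$, then the product is at most $\lim D_n$, which is 0. Indeed, some color is opened infinitely often. Either it has $\beta^i<1$, or it has $c^i>0$ and $C<\infty$ forces $D_n\to0$.

Together, (5) and (6) give $E[U_N]\le V^*$ for every strategy. By monotone convergence, $E[U_N]\to V^*$ under $S^*$ if $C<\infty$ almost surely. With finitely many boxes, $U_N=G-C$ for $N\ge\sum_iM^i$, and the proof is complete.

*Step 3: Infinitely many boxes.* Let $V(S)$ be defined. If $E[C]=\infty$, then $V(S)=-\infty$. Otherwise $D_n\to0$ almost surely on $\{\tau=\infty\}$, for the reason just given. Since $D_ny_n\ge-D_n|x^o|$, we have $\liminf D_ny_n\ge G$, and Fatou's lemma yields

$$
V(S)\le\liminf E[U_n]\le V^*.
$$

Now let $V(S^*)$ be defined. Then $E[G]<\infty$, either by definition or, if $E[C]<\infty$, by the last bound. While $S^*$ continues, (7) with $z$ equal to the best offer shows that this offer is below $\bar R$. Hence $|D_ny_n|\le|G|+|x^o|+|\bar R|$ for all $n$. Equality in (5) gives $E[U_n]\ge x^o$, so $E[C_n]\le E[D_ny_n]-x^o$ is bounded and $E[C]<\infty$. It follows that $D_ny_n\to G$ almost surely. By dominated convergence, $V(S^*)=\lim E[U_n]=V^*$. ∎

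**Proof of Proposition 2:** Put $w^i_k=(\beta^i)^k(x^i_k)^+$ if $\beta^i<1$, and $w^i_k=(x^i_k-kc^i/2)^+$ if $\beta^i=1$. Let $W=|x^o|+\sum_{i,k}w^i_k$. Then $E[W]<\infty$, because $\sum_k(\beta^i)^k<\infty$ in the first case and $\sum_{k\ge1}(\xi-kc^i/2)^+\le\xi^2/c^i$ in the second.

If box $(i,k)$ is among the first $n$ opened, then $D_n\le(\beta^i)^k$ and $C_n\ge kc^iD_n$. In either case $D_nx^i_k\le w^i_k+C_n/2$. Every strategy therefore satisfies

$$
U_n\le W-C_n/2\qquad\text{and}\qquad G-C\le W-C/2.
$$

The second inequality shows that $E[G-C]=-\infty$ whenever $E[C]=\infty$. Under $S^*$, the first inequality and $E[U_n]\ge x^o$ give $E[C]\le2(E[W]-x^o)<\infty$. For strategies with finite expected cost, $E[G-C]=V(S)$, and Theorem 1 applies. ∎
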